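# Few-shot Domain Adaptation with an Inexact Causal Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mechanism transfer enlarges a small target sample by recombining its estimated independent components. The excess risk bound of Teshima, Sato and Sugiyama (2020) for this method has a term proportional to the error of the estimated mechanism, and that term does not decrease with the target sample size. We show that the target sample can repair most of this error, without knowledge of its size. For every bounded loss, the term can be multiplied by a Rademacher average, and the result is optimal for every hypothesis class under the absolute loss. For curved losses we obtain a different and faster rate, which also improves the estimation term. For Lipschitz least squares with $D\ge4$ variables and residual dependence $\varepsilon$, the minimax excess risk is of order
$$n^{-2/3}+\varepsilon\min\{(n\varepsilon)^{-1/D},(n\varepsilon^2)^{-1/(D-1)}\}.$$

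## 1 Introduction

When target data are scarce, a learner has to borrow structure from related domains. Teshima, Sato and Sugiyama (2020), henceforth TSS, proposed to borrow a *mechanism*: an invertible map $f$ that turns $D$ independent components into a labeled observation. Given an estimate $\hat f$ from the sources, their method demixes the $n$ target points, recombines the components in all possible ways, and minimizes the resulting empirical risk.

For losses in $[0,1]$, their main result (Theorem 2) bounds the excess risk by
$$
C'\eta+4D\mathfrak R(\mathcal G)+2D\sqrt{\frac{\log(2/\delta)}{2n}}+\text{higher order terms},\qquad \eta:=\sum_{j=1}^D\|f_j-\hat f_j\|_{W^{1,1}}. \tag{1}
$$
Here $\mathfrak R(\mathcal G)$ is a Rademacher complexity of marginalized losses. The bound has two limitations. The term $C'\eta$ remains however large $n$ is, and no term benefits from curvature of the loss. We remove both.

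**Our contributions.** Let $N=\lfloor n/D\rfloor$. Let $\varepsilon$ be the total variation distance between the law of the estimated components and the product of its marginals. Under the assumptions of TSS, $\varepsilon=O(\eta)$.

1. For every bounded loss, we replace $C'\eta$ by $\varepsilon\,r(N\varepsilon^2)$, where $r(m)$ is the worst-case Rademacher average of the losses on $m$ points (Theorem 1). No smoothness or entropy assumption is needed.
2. Under a Bernstein condition, we replace it by $\inf_s\{\varepsilon s+H(s)/N\}$, where $H$ is an empirical sup-norm entropy. The estimation term becomes a one-dimensional fast rate (Theorem 2).
3. We prove lower bounds. Theorem 1 is sharp for every hypothesis class under the absolute loss, and the two theorems together give the minimax rate of Lipschitz least squares (Theorem 3).

The main tool for Theorem 1 is geometric (Lemma 2). On any $N$ points, any loss class can be moved by $O(r(m))$ *in sup norm* so that its Rademacher average becomes $O(r(m)\sqrt{m/N})$.

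## 2 Problem Setup

**Notation.** We write $[m]=\{1,\dots,m\}$ and $Ph=\int h\,dP$. The letters $c,C$ denote positive universal constants unless stated otherwise. For $T\subset\mathbb R^m$ and independent uniform signs $\sigma_i$, let
$$\mathrm{Rad}(T)=\mathbb E\sup_{t\in T}\frac1m\sum_i\sigma_it_i.$$
As usual, suprema and selections are taken to be measurable.

**Basic setup.** We observe an i.i.d. sample $Z_1,\dots,Z_n$ from a target law $P$ on $\mathcal Z\subset\mathbb R^D$, where $Z=(X,Y)$ and $n\ge D\ge2$. Each $g\in\mathcal G$ has a loss $\ell_g:\mathcal Z\to[0,1]$ and a risk $R(g)=P\ell_g$. The excess risk is $\mathrm{Ex}(g)=R(g)-\inf_{\mathcal G}R$. For the upper bounds we assume, like TSS, that a minimizer $g^*$ exists.

**Key quantity: residual dependence.** The estimated mechanism is a Borel bijection $\hat f$ from a product set $\mathcal S\subset\mathbb R^D$ onto $\mathcal Z$, independent of the target sample. For $z_1,\dots,z_D\in\mathcal Z$, put
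$$\mathrm{mix}(z_1,\dots,z_D)=\hat f\big(\hat f^{-1}(z_1)_1,\dots,\hat f^{-1}(z_D)_D\big).$$
Let $Q$ be the law of $\mathrm{mix}(Z_1,\dots,Z_D)$, and define
$$\varepsilon=\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|.$$

We do not require that the target has a true mechanism. Unlike $\eta$, the quantity $\varepsilon$ is unchanged by permutations and componentwise reparametrizations, which nonlinear ICA cannot identify.

Total variation contracts under marginalization and is subadditive over products. Hence every product law $\pi$ on $\mathcal S$ satisfies
$$\varepsilon\le(D+1)\,\mathrm{TV}(P,\hat f_\sharp\pi). \tag{2}$$

**Proposition 1.** *Let $f,\hat f$ be diffeomorphisms of $\mathbb R^D$, and let $P=f_\sharp q$ for a bounded Lipschitz product density $q$. Suppose that $\nabla f$ and $\nabla(f^{-1})$ are bounded and that $\nabla(f^{-1})$ is Lipschitz. Then $\varepsilon\le C'\eta$, where $C'$ depends only on $D,f,q$.*

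These conditions are Assumptions 2–4 of TSS.

**Complexities.** A *line* is the image under $\hat f$ of an axis-parallel line in $\mathcal S$.

- $r(m)$ is the supremum of $\mathrm{Rad}\{(\ell_g(z_i))_{i\le m}:g\in\mathcal G\}$ over $z_1,\dots,z_m$, with repetitions allowed. For real $x\ge0$, we set $r(x)=r(\max\{1,\lceil x\rceil\})$.
- $r_1(m)$ is the same supremum over points on a common line.
- $H(s)$ is the supremum, over lists of $2N$ points, of the logarithm of the sup-norm $s$-covering number of the losses on that list. Centers are taken in the class, and $H(1)=0$.
- $H_1(s)$ is the supremum, over probability measures $\nu$ on a line, of the logarithm of the $L^2(\nu)$ $s$-covering number of the losses.

## 3 Proposed Method: Corrected Mechanism Transfer

Recombined data are plentiful but biased, and real data are unbiased but few. We use real data for a simple part of each loss and recombined data for a uniformly small remainder. The bias then acts only on the remainder.

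### 3.1 Step 1: Recombine the target data

The risk estimator of TSS is
$$\check R(g)=n^{-D}\sum_{i\in[n]^D}\ell_g(\mathrm{mix}(Z_{i_1},\dots,Z_{i_D})).$$
We also arrange $ND$ target points in an array $(Z_{i,d})$ with $N$ rows and $D$ columns. Let $\hat Q$ be the uniform measure on the $N^D$ points $\mathrm{mix}(Z_{i_1,1},\dots,Z_{i_D,D})$.

### 3.2 Step 2: Compare predictors at several resolutions

For each integer $k\ge0$ we construct an antisymmetric estimate $\Delta_k(g,g')$ of $R(g)-R(g')$ and a threshold $\tau_k$.

**Variant A: bounded losses.** For each row, draw a uniform sign $\xi_i$. Put $\tilde Z_i=Z_{i,1}$ if $\xi_i=1$, and $\tilde Z_i=\mathrm{mix}(Z_{i,1},\dots,Z_{i,D})$ otherwise. Let $\ell_g^\circ$ be $\ell_g$ rounded down to a multiple of $1/N$. The vectors $t(g)=(\ell^\circ_g(\tilde Z_i))_{i\le N}$ form a finite set $T$.

Put $\zeta_k=2^k/\sqrt N$. As a function of $T$ only, choose $\Phi_k:T\to[0,1]^N$ to minimize
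$$\rho_k=\max_{t\in T}\|t-\Phi_kt\|_\infty\quad\text{subject to}\quad\mathrm{Rad}(\Phi_kT)\le\zeta_k.$$
Define
$$R_k(g)=\check R(g)+\frac2N\sum_i\xi_i(\Phi_kt(g))_i,\qquad \Delta_k(g,g')=R_k(g)-R_k(g'),\qquad\tau_k=18\zeta_k.$$

**Variant B: curved losses.** This variant takes a parameter $\kappa\ge1$. Let $s_k$ be the least $s\in\{1/N,2/N,\dots,1\}$ with $H(s)\le2^k$. Using only the first column, choose a map $\pi_k:\mathcal G\to\mathcal G$ with at most $e^{2^k}$ values, such that $|\ell_g-\ell_{\pi_kg}|\le s_k$ on that column.

Let $\mathrm{clip}_s$ be the projection onto $[-s,s]$, and let $\mathrm{soft}_s(x)=x-\mathrm{clip}_s(x)$. For a pair $g,g'$, put
$$a=\mathrm{soft}_{10s_k}(\ell_{\pi_kg}-\ell_{\pi_kg'}),\qquad b=\mathrm{clip}_{20s_k}(\ell_g-\ell_{g'}-a).$$
With $\hat P$ the empirical measure of the second column, define
$$\Delta_k(g,g')=\hat Pa+\hat Qb,\qquad\tau_k=C_1\kappa2^k/N.$$
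The universal constant $C_1$ is fixed in Appendix C.

### 3.3 Step 3: Select the predictor

Let $\mathcal G_k=\{g:\sup_{g'}\Delta_k(g,g')\le\tau_k\}$. This set equals $\mathcal G$ for large $k$. Take the least $k$ for which $\bigcap_{j\ge k}\mathcal G_j$ is nonempty, and output any member $\tilde g$ of that intersection.

Neither variant uses $\varepsilon$ or a confidence level.

## 4 Theoretical Insights

### 4.1 Excess risk bound: Bounded losses

Write $\mathcal E=\sup_g|\check R(g)-Q\ell_g|$ for the estimation error of recombination.

**Theorem 1.** *For every $P,\hat f,\mathcal G$ and $\delta\in(0,1)$, Variant A satisfies, with probability at least $1-\delta$,*
$$\mathrm{Ex}(\tilde g)\le C\Big(\underbrace{\varepsilon\,r(N\varepsilon^2)}_{\text{Approximation error}}+\underbrace{\mathcal E+\sqrt{\log(2/\delta)/N}}_{\text{Estimation error}}\Big).$$
*Also, with probability at least $1-\delta$,*
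$$\mathcal E\le2\min\{r(N),Dr_1(N)\}+2D\sqrt{\log(2/\delta)/n}. \tag{3}$$

Under the assumptions of TSS, the proof of their Lemma 2 bounds $2\mathcal E$ by the estimation and higher order terms of (1), up to an additive $D^2/n$. By Proposition 1, Theorem 1 therefore recovers (1) up to constants, with its first term multiplied by $r(N\varepsilon^2)$. This factor is at most $1/2$. For fixed $\varepsilon>0$, it tends to zero for every uniform Glivenko–Cantelli class.

Moreover, $\varepsilon r(N\varepsilon^2)\le2r(N)$ by (4) below. Even an arbitrary $\hat f$ thus retains the worst-case target-only guarantee for $N$ points, up to the last term of (3).

### 4.2 Excess risk bound: Curved losses

We say that the *Bernstein condition* holds with constant $\kappa\ge1$ if $P(\ell_g-\ell_{g^*})^2\le\kappa\,\mathrm{Ex}(g)$ for all $g$. For example, let $\mathcal G$ be convex, $|g|,|y|\le1$, and $\ell_g=(g(x)-y)^2/4$. Then it holds with $\kappa=4$ for every $P$.

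**Theorem 2.** *Assume the Bernstein condition, and let $\gamma\in(0,1]$ satisfy*
$$\int_0^\gamma\sqrt{H_1(s)+\log(e/s)}\,ds\le\sqrt N\gamma^2.$$
*Then Variant B satisfies*
$$\mathbb E\,\mathrm{Ex}(\tilde g)\le C\underbrace{\inf_{0<s\le1}\Big\{\varepsilon s+\frac{\kappa H(s)}N\Big\}}_{\text{Approximation error}}+C\underbrace{\kappa D^2\gamma^2}_{\text{Estimation error}}.$$

The first term is at most $\varepsilon$, and it is $O(\varepsilon(N\varepsilon)^{-1/(p+1)})$ when $H(s)=O(s^{-p})$. The second term involves only lines. For fixed $D$ and $\kappa$, it is $O(N^{-1}\log N)$ under polynomial covering numbers on lines. It is $O(N^{-2/3})$ when the losses are uniformly Lipschitz along bounded lines. No curvature is assumed under $Q$.

### 4.3 Optimality

A *learner* below is any rule with values in $\mathcal G$.

**Theorem 3.** *Let $\varepsilon_0\in(0,1]$.*

*(i) Let $\mathcal G$ be any class of functions $\mathbb R^{D-1}\to[-1,1]$, and let $\ell_g=|g(x)-y|/2$ for $|y|\le1$. For every $n$ there is a diffeomorphism $\hat f$ such that every learner has expected excess risk at least $c\,\varepsilon_0r(n\varepsilon_0^2)$ under some $P$ with $\varepsilon\le\varepsilon_0$.*

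*(ii) Let $D\ge4$, $\mathcal S=[-4,4]^{D-1}\times[-1,1]$, and $\hat f(s)=(s_1+3s_D,s_2,\dots,s_D)$. Let $\mathcal G$ consist of all $1$-Lipschitz functions into $[-1,1]$, and let $\ell_g=(g(x)-y)^2/4$. With constants depending only on $D$,*
$$\inf_{\hat g}\ \sup_{P:\,\varepsilon\le\varepsilon_0}\mathbb E\,\mathrm{Ex}(\hat g)\asymp n^{-2/3}+\varepsilon_0\min\big\{(n\varepsilon_0)^{-1/D},(n\varepsilon_0^2)^{-1/(D-1)}\big\}.$$

By (4), part (i) matches the approximation term of Theorem 1 within a factor $C\sqrt D$.

Part (ii) has three regimes. Variant B attains the first two, and Variant A attains the third, which begins at $\varepsilon_0=n^{-1/(D+1)}$. For instance, take $D=4$ and $\varepsilon_0=n^{-1/3}$. A bound with an additive $\varepsilon_0$ gives at best $n^{-1/3}$, which is also the minimax rate without any mechanism. The optimal rate is $n^{-1/2}$.

## 5 Related Work and Discussion

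### 5.1 Existing guarantees

**(1) Product distributions.** Cai and Daskalakis (2017), Guo et al. (2019), and Holzman et al. (2026) analyze products of empirical marginals under exact independence. Inequality (3) uses the coordinate-replacement argument of this literature, and we do not regard it as new. Holzman et al. also treat dependent laws under a uniform absolute continuity condition. That condition is incomparable with a bound on $\varepsilon$.

**(2) Combining two sources of information.** Hanneke and Kpotufe (2019) attain the better of the source and target rates in classification. Kostin et al. (2026) aggregate candidate causal predictors in linear regression. Jain et al. (2024) study weighted mixtures of real and surrogate data.

Rates faster than either source gives alone are known in specific regression models, for example in Li et al. (2022) and Xiang et al. (2026). The $\ell_1$-contrast bound of Li et al. is a linear analogue of the term $\varepsilon s$ in Theorem 2. Our bounds apply to arbitrary classes and need no regression model. Correcting a synthetic estimate with real data is also the principle of prediction-powered inference (Angelopoulos et al., 2023).

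**(3) Proof techniques.** Step 3 follows Lepski (1990), and the quadratic offsets in Appendix C follow Liang et al. (2015). Lemma 3 is due to Alon et al. (2022). Lemma 4 is close to the covering bounds of Rudelson and Vershynin (2006) and Alon et al. (2026); the latter also reduce real-valued classes to partial concepts.

Those works give dimension-free approximation in mean square, and sup-norm approximation with logarithmic losses. Because $\eta$ controls total variation, we need the sup norm, and Lemma 2 avoids the losses. Each round in the proof of Lemma 5 uses the conditioning idea known as pinning (Raghavendra and Tan, 2012). Zou (2026) treats optimal agnostic learning of partial concepts. That question is close to the case $\alpha=1$ of Lemma 5, for which we claim no priority.

### 5.2 Scope of the results

**The estimator has to change.** Let $D=2$ and let $\hat f$ be the identity. Suppose that $(X,Y)=(1,1)$ with probability $w\le1/2$, and that otherwise $X=0$ and $Y$ is a uniform sign. Then $\varepsilon=w(1-w)$. Recombination makes $X$ and $Y$ independent, so least squares over all functions fits a constant once both inputs have been seen. Its excess risk stays of order $\varepsilon$.

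**Limitations.** We make no claim of computational efficiency or of optimal dependence on $D$. The lower bounds concern total variation neighborhoods, rather than Sobolev balls, and they use binary labels.

## 6 Conclusion

The error of an estimated mechanism need not remain in the excess risk as a fixed cost. We gave adaptive corrections for bounded and for curved losses, together with matching lower bounds. Efficient versions of these corrections are left for future work.

# Appendices

## A Preliminaries

We freely use symmetrization, contraction, and the inequalities of Hoeffding, Bernstein, McDiarmid, Dudley and Sudakov–Fernique. We also need three standard facts.

First, the worst-case Rademacher averages of any class satisfy
$$\sqrt j\,r(j)\le2\sqrt m\,r(m)\qquad(j\le m). \tag{4}$$
To see this, repeat each of $j$ points $l=\lfloor m/j\rfloor\ge m/(2j)$ times. Jensen's and Khintchine's inequalities give $mr(m)\ge\sqrt{l/2}\,jr(j)$.

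Second, let $\beta\in\mathbb R^m$ have identically distributed coordinates and a law invariant under all sign changes. If $T$ is the restriction of the class to $m$ points, then
$$\mathbb E\sup_{t\in T}\frac1m\sum_i\beta_it_i\le2r(m)\int_0^\infty\sqrt{\Pr(|\beta_1|>x)}\,dx. \tag{5}$$
Indeed, write $|\beta_i|=\int_0^\infty\mathbf 1\{|\beta_i|>x\}dx$, and apply (4) and Jensen's inequality at each level $x$.

Third, for independent uniform signs $\sigma$ and any random variable $V$, Pinsker's inequality and superadditivity of information give
$$\sum_i\mathbb E\big(\mathbb E[\sigma_i\mid V]\big)^2\le2\sum_iI(\sigma_i;V)\le2I(\sigma;V). \tag{6}$$

**Lemma 1 (Selection).** *Suppose that $\Delta_k(g,g^*)\ge\frac12\mathrm{Ex}(g)-\tau_k$ for all $g$ and all $k\ge k^*$. Then $\mathrm{Ex}(\tilde g)\le4\tau_{k^*}$.*

*Proof.* By antisymmetry, $g^*\in\mathcal G_k$ for all $k\ge k^*$. Hence $\tilde g\in\mathcal G_{k^*}$, and so $\frac12\mathrm{Ex}(\tilde g)-\tau_{k^*}\le\tau_{k^*}$. ∎

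*Proof of Proposition 1.* Put $\phi=f^{-1}\circ\hat f$. The density of $\hat f^{-1}(Z)$ is $\check q=(q\circ\phi)|\det\nabla\phi|$. Every singular value of $\nabla\phi$ is at least $1-\|\nabla\phi-I\|$, so $1-|\det\nabla\phi|\le D\|\nabla\phi-I\|$. Therefore
$$\mathrm{TV}(q,\check q)=\int(q-\check q)_+\le\int|q-q\circ\phi|+D\|q\|_\infty\int\|\nabla\phi-I\|.$$
With $J=\nabla(f^{-1})$, we have $\nabla\phi-I=J(\hat f)(\nabla\hat f-\nabla f)+(J(\hat f)-J(f))\nabla f$. Both integrands are thus at most a constant times $|\hat f-f|+\|\nabla\hat f-\nabla f\|$. Now apply (2). ∎

## B Details and Proofs of Theorem 1

### B.1 Proof of the theorem

We deduce the theorem from the next lemma, which is proved in Sections B.2–B.4.

**Lemma 2 (Uniform smoothing).** *Let $T\subset\mathbb R^N$ be finite, $m\ge1$ and $r>0$. Suppose that $\mathrm{Rad}\{(t_{i_1},\dots,t_{i_m}):t\in T\}\le r$ for all $i_1,\dots,i_m\in[N]$. Then there is a map $\Phi:T\to\mathbb R^N$ with*
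$$\max_t\|t-\Phi t\|_\infty\le96r,\qquad\mathrm{Rad}(\Phi T)\le Cr\sqrt{m/N}.$$

*Proof of Theorem 1.* Put
$$u=\log(8/\delta),\quad m=\max\{1,\lceil N\varepsilon^2\rceil\},\quad\bar r=r(m)+1/N,\quad\Psi=\varepsilon r(m)+\sqrt{u/N}.$$
The rounded losses have Rademacher average at most $\bar r$ on any $m$ points. Also $m\le N$ and $\bar r(\varepsilon+\sqrt{m/N})\le C\Psi$.

The points $\tilde Z_i$ are i.i.d. with law $\mu=(P+Q)/2$. Let $\vartheta=d(P-Q)/d(P+Q)$ and $\vartheta_i=\vartheta(\tilde Z_i)$. Then
$$\mathbb E[\xi_i\mid\tilde Z_i]=\vartheta_i,\qquad\mu|\vartheta|=\varepsilon,\qquad(P-Q)\ell_g^\circ=2\mu(\vartheta\ell_g^\circ).$$
Consequently $\sup_g|R_k(g)-R(g)|\le\mathcal E+1/N+2(A_k+B_k+F)$, where
$$A_k=\max_{t\in T}\Big|\frac1N\sum_i(\xi_i-\vartheta_i)(\Phi_kt)_i\Big|,\qquad B_k=\frac{\rho_k}N\sum_i|\vartheta_i|,$$
$$F=\sup_g\Big|\frac1N\sum_i\vartheta_i\ell_g^\circ(\tilde Z_i)-\mu(\vartheta\ell^\circ_g)\Big|.$$

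*The term $A_k$.* Condition on the $\tilde Z_i$. By symmetrization and contraction, each of the two one-sided maxima has mean at most $2\zeta_k$. McDiarmid's inequality gives $\Pr(A_k>3\zeta_k)\le2e^{-4^k/2}$. Summed over all $k$ with $\zeta_k\ge2\sqrt{u/N}$, this is at most $e^{-u}$.

*The term $B_k$.* If $\zeta_k\ge C\Psi$, the map of Lemma 2, clipped to $[0,1]$, is feasible in Step 2. Thus $\rho_k\le\min\{1,96\bar r\}$. With probability at least $1-e^{-u}$ we have $\frac1N\sum|\vartheta_i|\le\varepsilon+\sqrt{u/N}$. In that case $B_k\le C\Psi$ for all such $k$.

*The term $F$.* Symmetrize each one-sided supremum. By Jensen's inequality, the resulting mean can only increase if we replace each $|\vartheta_i|$ by an independent Bernoulli variable with that mean. The number $M$ of retained points has mean $N\varepsilon$. Splitting them into groups of at most $m$ bounds their unnormalized Rademacher average by $\bar r(M+m)$. Each one-sided supremum therefore has mean at most $2\bar r(\varepsilon+m/N)$. By McDiarmid's inequality, $F\le C\Psi$ with probability at least $1-2e^{-u}$.

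On these events, $\sup_g|R_k-R|\le9\zeta_k$ for all $k$ with $\zeta_k\ge\mathcal E+C\Psi$, for a large enough $C$. Lemma 1 gives the first assertion.

For (3), let $\bar R$ be the average defining $\check R$, restricted to tuples of distinct indices. Then $|\check R-\bar R|\le D^2/(2n)$. Averaging either
$$\hat Q\ell_g\qquad\text{or}\qquad\frac1N\sum_i\ell_g(\mathrm{mix}(Z_{i,1},\dots,Z_{i,D}))$$
over all permutations of the sample gives $\bar R(g)$.

The second representation and symmetrization give $\mathbb E\sup_g\pm(\bar R(g)-Q\ell_g)\le2r(N)$. In the first, replace the $D$ independent empirical marginals by the true ones, one at a time, and symmetrize on each line. This gives the bound $2Dr_1(N)$. Finally, one observation changes $\bar R$ by at most $D/n$, so McDiarmid's inequality yields (3) when $D^2\le n$. Otherwise (3) is trivial. ∎

### B.2 Proof of the smoothing lemma

In the rest of this appendix, norms on $\mathbb R^N$ refer to the uniform probability measure $\mathsf u$ on $[N]$.

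A *partial concept* is a vector in $\{0,1,*\}^N$. A *completion* replaces each $*$ by $0$ or $1$. A class *shatters* a set of coordinates if it realizes every binary pattern on that set, and its VC dimension is the largest size of a shattered set.

**Lemma 3 (Alon et al., 2022).** *A partial class on $M$ coordinates with VC dimension at most $v$ can be completed using at most $\exp(Cv^{0.9}M^{0.1})$ distinct vectors.*

**Lemma 4 (Partitions).** *In the setting of Lemma 2, put $\rho=48r$. For each $k\ge0$ there is a partition $\mathcal A_k$ of $T$ with $\log|\mathcal A_k|\le Cm4^{-k}$, such that any $t,t'$ in one cell satisfy*
$$\mathsf u(|t-t'|>x2^k\rho)\le x^{-9}\qquad(x\ge1).$$

**Lemma 5 (Sparse completion).** *Let $\mathcal H\subset\{0,1,*\}^N$ have VC dimension at most $v$, where $v\ge1$. Suppose that each $h\in\mathcal H$ has at most $\alpha N$ entries different from $0$, where $0<\alpha\le1$. Then there are $y^h\in[0,1]^N$, equal to $h$ wherever $h\ne*$, with*
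$$\mathrm{Rad}\{y^h:h\in\mathcal H\}\le C\alpha^{1/4}\sqrt{v/N}.$$

We also use the following observation. Fix levels $b_i$ and a gap $s\ge3r$. Label $t\in T$ by $1$ where $t_i\ge b_i+s$, by $0$ where $t_i\le b_i$, and by $*$ elsewhere. This partial class has VC dimension at most
$$v(s):=16mr^2/s^2. \tag{7}$$
Indeed, $T$ has Rademacher average at least $s/2>r$ on any shattered set. Such a set therefore has fewer than $m$ elements, and (4) applies.

*Proof of Lemma 2.* Let $\mathcal N$ contain one point from each cell of $\mathcal A_0$, and let $\pi t$ be the representative of $t$.

*The representatives.* Draw $m$ independent uniform coordinates $i_1,\dots,i_m$, with empirical measure $\hat{\mathsf u}$. For $L_k=2^{4k/3}\rho$, put
$$F_k=\max_{t,t'\in T}(\mathsf u-\hat{\mathsf u})\min\{|t-t'|,L_k\}^2\ge0.$$
Symmetrization and contraction give $\mathbb EF_k\le8L_kr$.

Points in one cell of $\mathcal A_k$ satisfy $\|t-t'\|_4^4\le2(2^k\rho)^4$. Since $x^2\le\min\{|x|,L_k\}^2+x^4/L_k^2$, they also satisfy
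$$\|t-t'\|_2^2\le\hat{\mathsf u}(t-t')^2+e_k^2,\qquad e_k^2:=F_k+2\cdot2^{4k/3}\rho^2.$$
Note that $\mathbb Ee_k\le C2^{2k/3}r$.

Using independent standard Gaussians $G$, define for $t\in\mathcal N$
$$\Gamma_t=N^{-1/2}\sum_iG_it_i,\qquad\Gamma_t'=m^{-1/2}\sum_jG'_jt_{i_j}+\sum_{k\ge1}e_kG_{k,\mathcal A_{k-1}(t)}.$$
Here $\mathcal A_k(t)$ is the cell of $t$. The last sum stops at the first $k$ with $|\mathcal A_k|=1$.

For distinct $t,t'\in\mathcal N$, take the least $k$ at which they share a cell. Then $k\ge1$, and their cells in $\mathcal A_{k-1}$ differ. Given the sampled coordinates, the increments of $\Gamma'$ therefore dominate those of $\Gamma$. The Sudakov–Fernique inequality and (5) give
$$\mathbb E\max\Gamma_t\le Cr\sqrt m+C\sum_k2^{2k/3}r\sqrt{m4^{-k}}\le Cr\sqrt m.$$
Hence $\mathrm{Rad}(\mathcal N)\le Cr\sqrt{m/N}$.

*The residuals.* For each integer $j\ge1$ and each sign, label $t$ by $1$ where $\pm(t-\pi t)_i\ge(j+1)\rho$, by $0$ where $\pm(t-\pi t)_i\le j\rho$, and by $*$ elsewhere.

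Within a cell of $\mathcal A_0$, this class has VC dimension at most $m$, by (7). If the union over the cells shatters $M$ coordinates, Lemma 3 gives $M\log2\le Cm+Cm^{0.9}M^{0.1}$, so $M\le Cm$. By Lemma 4, we may apply Lemma 5 with $\alpha=j^{-9}$. Call the resulting vectors $y^{j,\pm}(t)$, and put
$$\Phi t=\pi t+\rho\sum_{j\ge1}\big(y^{j,+}(t)-y^{j,-}(t)\big).$$

Suppose that $w=(t-\pi t)_i/\rho\ge0$. Then all $y_i^{j,-}$ vanish. Also $y_i^{j,+}$ equals $1$ for $j\le w-1$ and $0$ for $j\ge w$. The sum thus lies in $[w-2,w]$. The case $w<0$ is symmetric, so $\|t-\Phi t\|_\infty\le2\rho$. Finally,
$$\mathrm{Rad}(\Phi T)\le\mathrm{Rad}(\mathcal N)+C\rho\sqrt{m/N}\sum_jj^{-9/4}\le Cr\sqrt{m/N}.\qquad∎$$

### B.3 Proofs of the covering lemmas

*Proof of Lemma 3.* The cases $v<1$ and $v\ge M$ are immediate, so we may take $v$ to be an integer in $[1,M)$. Let $\mathrm{sh}(\mathcal H)$ count the shattered sets, including the empty set when $\mathcal H\neq\emptyset$. For every coordinate $i$,
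$$\mathrm{sh}(\mathcal H)\ge\mathrm{sh}\{h:h_i=0\}+\mathrm{sh}\{h:h_i=1\}.$$
This holds because a set shattered by both subclasses remains shattered by $\mathcal H$ after adding $i$.

To complete $h$, scan the coordinates. At each one, predict the label whose subclass of the current class has the larger count. If $h$ has the opposite label, output that label and pass to its subclass. Otherwise output the prediction.

Each correction at least halves the count, so there are at most $l=v\log_2(eM/v)$ corrections. Their positions determine the output. The logarithm of the number of outputs is therefore at most $l\log(eM/v)\le Cv^{0.9}M^{0.1}$. ∎

*Proof of Lemma 4.* Fix $s\ge3r$ and a list of $M$ coordinates. Consider the vectors of $T$ that lie in a cube of side $3s'$ on this list, where $s'\ge s$. Label the bottom, middle and top thirds of each side by $0,*,1$. Each completion confines a vector to a cube of side $2s'$.

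Iterate this over $s'=(3/2)^js$, from large $j$ down to $0$. By (7) and Lemma 3, we cover $T$ on the list by $\exp(Cv(s)^{0.9}M^{0.1})$ cubes of side $2s$.

For $\beta\in(0,1]$, take a maximal subset of $T$ whose distinct members satisfy $\mathsf u(|t-t'|>2s)>\beta$. Let its size be $e^K$. If $K>0$, a random list of $\lceil2K/\beta\rceil$ coordinates separates every pair by more than $2s$ with positive probability. Hence $K\le Cv(s)^{0.9}(K/\beta)^{0.1}$, which gives $K\le Cv(s)\beta^{-1/9}$. By maximality, $T$ splits into $e^K$ cells in which $\mathsf u(|t-t'|>4s)\le2\beta$.

Apply this with $(2^js,2^{-9j})$ in place of $(s,\beta)$, for all $j\ge0$, and take the common refinement. The logarithm of its size is at most $Cv(s)\sum_j4^{-j}2^j\le Cv(s)$. Given $x\ge1$, choose $j$ with $2x<2^j\le4x$. Within a cell,
$$\mathsf u(|t-t'|>16xs)\le2^{1-9j}\le x^{-9}.$$
Now take $s=3r2^k$. ∎

### B.4 Proof of the sparse completion lemma

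We pass to a dual random vector and reduce its second moment in rounds. The total loss in its first moment stays small, regardless of the number of rounds.

**Duality.** It suffices to find real vectors with $y_i^h\ge1$ where $h_i=1$ and $y_i^h\le0$ where $h_i=0$. Clipping them to $[0,1]$ does not increase the Rademacher average.

That average is the maximum of $\mathbb E\frac1N\sum_i\sigma_iy_i^U$ over randomized choices $U\in\mathcal H$ given $\sigma$. By linear programming duality, we may exchange this maximum with the minimum over $y$. For fixed $U$, put $\theta=\mathbb E[\sigma\mid U]$. The infimum over $y$ is $-\infty$ unless, almost surely,
$$\theta_i>0\Rightarrow U_i=1,\qquad\theta_i<0\Rightarrow U_i=0. \tag{8}$$
Under (8), it equals $\mathbb E\|\theta^+\|_1$. It is therefore enough to show that (8) implies
$$a_0:=\mathbb E\|\theta\|_1\le C\alpha^{1/4}\sqrt{v/N}.$$
We may assume $a_0>0$.

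**Defects.** An *observation* is either a blank or a pair $(i,\pm)$. A concept $h$ *misses* $(i,+)$ if $h_i\ne1$, and it misses $(i,-)$ if $h_i\ne0$. It never misses a blank. For a law $\mu$ on observations, let $|\mu|$ be its nonblank mass, and define
$$\mathrm{def}_L(\mu)=\frac1L\,\mathbb E\min_{h\in\mathcal H}\#\{\text{misses of $h$ among $L$ independent draws from }\mu\}.$$
By subsampling, this is nondecreasing in $L$. By coupling, it is nondecreasing in each nonblank probability.

If $\mu(i,+)=\mu(i,-)$ for all $i$, then
$$\mathrm{def}_L(\mu)\ge|\mu|/4-Cv/L. \tag{9}$$
Indeed, given the positions of the $M$ nonblank draws, their signs are independent and uniform. By Lemma 3 and the finite maximal inequality, the best concept matches at most $M/2+Cv^{0.45}M^{0.55}\le3M/4+Cv$ of them in expectation.

**One round.** Call $\theta$ a *posterior vector* if $\theta=\mathbb E[\sigma\mid U]$ for some finite-valued $U$. Associate with it the random law $\mu_\theta(i,\pm)=\theta_i^\pm/N$, with the remaining mass on the blank.

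Put $\chi=v/(Na_0^2)$ and $L_j=2^j\lceil v/a_0\rceil$. Choose $j_0$ with
$$C_*\log(e+\chi)\le2^{j_0}\le2C_*\log(e+\chi).$$
For a large universal $C_*$, we have $\log(8e\chi16^j)\le2^j/64$ whenever $j\ge j_0$.

*Claim.* Let $j\ge j_0$. Let $\theta$ be a posterior vector with $a:=\mathbb E\|\theta\|_1\in[a_0/2,a_0]$ and $\mathbb E\|\theta\|_2^2\le16^jv/N$. Put
$$d=\mathbb E\,\mathrm{def}_{L_j}(\mu_\theta)+a_02^{-j/2}/4.$$
Then there is a posterior vector $\theta'$ with
$$\mathbb E\|\theta'\|_2^2\le16^{j-1}v/N,\qquad\mathbb E\,\mathrm{def}_{L_j}(\mu_{\theta'})\le d,\qquad0\le a-\mathbb E\|\theta'\|_1\le4d+Ca_02^{-j}.$$

*Proof of the claim.* Write $L=L_j$. Given $(\sigma,U)$, draw $O_1,O_2,\dots$ independently from $\mu_\theta$. Let $\nu$ put mass $a/(2N)$ on each nonblank observation and $1-a$ on the blank. Then
$$\iota:=I(U;O_1)\le\mathbb E\,\mathrm{KL}(\mu_\theta\|\nu)\le a\log\frac{2\,\mathbb E\|\theta\|_2^2}{a^2}+a\le\frac{a_02^j}{64}.$$
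Here the nonblank terms are bounded by Jensen's inequality with weights $|\theta_i|/(aN)$. The blank term is at most $(1-a)\log\frac1{1-a}\le a$.

The predictive laws $\bar\mu_l=\mathbb E[\mu_\theta\mid O_1,\dots,O_l]$ form a martingale. For $l\le l'$, the quantity $\mathbb E\,\mathrm{KL}(\bar\mu_{l'}\|\bar\mu_l)$ equals the decrease in their expected entropy. The total decrease is at most $\iota$. Among $4^j$ consecutive intervals of length $L$, one therefore starts at a deterministic time $l\le4^jL$ such that
$$\mathbb E\,\mathrm{KL}(\bar\mu_{l+i}\|\bar\mu_l)\le4^{-j}\iota\qquad(0\le i\le L).$$

Total variation is at most the $\ell_1$ distance over nonblank observations. By Cauchy–Schwarz and $\sum(\sqrt\mu-\sqrt{\mu'})^2\le\mathrm{KL}(\mu\|\mu')$,
$$\mathrm{TV}(\mu,\mu')^2\le2(|\mu|+|\mu'|)\,\mathrm{KL}(\mu\|\mu').$$
Each predictive law has expected nonblank mass $a$. Hence
$$\mathbb E\,\mathrm{TV}(\bar\mu_{l+i},\bar\mu_l)\le2\sqrt{a4^{-j}\iota}\le a_02^{-j/2}/4.$$

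Couple $O_{l+1},\dots,O_{l+L}$ to conditionally independent draws from $\bar\mu_l$, using a maximal coupling at each step. The former block has the same law as $O_1,\dots,O_L$. Changing one observation changes the least number of misses by at most one. Thus $\mathbb E\,\mathrm{def}_L(\bar\mu_l)\le d$.

Let $\theta'=\mathbb E[\theta\mid O_1,\dots,O_l]=\mathbb E[\sigma\mid O_1,\dots,O_l]$. The observations are conditionally independent given $U$, so they carry at most $l\iota$ units of information about $\sigma$. By (6) and $L\le2^{j+1}v/a_0$,
$$\mathbb E\|\theta'\|_2^2\le2l\iota/N\le16^{j-1}v/N.$$

On nonblank observations, $\bar\mu_l$ is the sum of $\mu_{\theta'}$ and a nonnegative measure that is symmetric in the sign. The latter has expected mass $a-\mathbb E\|\theta'\|_1$. By monotonicity, both summands have expected defect at most $d$. Applying (9) to the symmetric one proves the claim. ∎

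**Iteration.** The vector in (8) has defect zero for every $L$. Start at $j\ge j_0$ so large that $16^jv/N\ge1$, and apply the claim for $j,j-1,\dots,j_0$.

The lengths $L_j$ decrease along the way. After round $j$, the expected defect, and the value $d$ in that round, are therefore at most
$$\frac{a_0}4\sum_{i\ge j}2^{-i/2}\le a_02^{-j/2}.$$
The total loss of first moment is at most $Ca_02^{-j_0/2}$. For large $C_*$ this is at most $a_0/2$, so every round is legitimate.

The final vector $\theta$ has mean zero. With $L=L_{j_0}$, it therefore satisfies
$$\mathbb E\|\theta^+\|_1\ge a_0/4,\qquad\mathbb E\|\theta\|_2^2\le16^{j_0}\chi a_0^2,\qquad\mathbb E\,\mathrm{def}_L(\mu_\theta)\le a_02^{-j_0/2}.$$

**Sparsity.** Define the symmetric law $\mu'(i,\pm)=\theta_i^+/(2N)$. Given $L$ draws from $\mu'$, choose the concept that is best for the positive draws, using only those draws. Its expected number of misses among them is at most $L\,\mathrm{def}_L(\mu_\theta)$.

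Every concept differs from $0$ on at most $\alpha N$ coordinates. The negative observations that it misses thus have $\mu'$-mass at most $\frac12\sqrt\alpha\|\theta\|_2$. Given the positive draws, the others are i.i.d. from $\mu'$ conditioned on not being positive. The expected number of negative misses is therefore at most $\frac L2\sqrt\alpha\|\theta\|_2$.

Applying (9) to $\mu'$ and taking expectations gives
$$\frac{a_0}{16}-Ca_02^{-j_0}\le a_02^{-j_0/2}+\frac{a_0}2\sqrt{\alpha16^{j_0}\chi}.$$
For large $C_*$, it follows that $\alpha\chi\log^4(e+\chi)\ge c$. Since $\alpha\le1$ and $\log^4(e+\chi)\le C\max\{1,\chi\}$, we obtain $\chi\ge c\alpha^{-1/2}$. This is the required bound on $a_0$, and Lemma 5 follows. ∎

## C Details and Proofs of Theorem 2

Put $\lambda=1/(4\kappa)$. Let $\mathcal B$ consist of the functions $\mathrm{clip}_{20s}(h-\mathrm{soft}_{10s}h')$, where $s\in[0,1]$ and $h,h'$ are differences of two losses. Define
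$$W=\sup_{b\in\mathcal B}\big\{|(\hat Q-Q)b|-\lambda Qb^2\big\}\ge0.$$

**Lemma 6 (Localized recombination error).** $\mathbb EW\le C\kappa D^2\gamma^2$.

*Proof of Theorem 2.* Fix $k$, and write $s=s_k$ and $\alpha=10\cdot2^k/N$. We first show that, with probability at least $1-2e^{-2^k}$,
$$P(|\ell_g-\ell_{\pi_kg}|>5s)\le\alpha\quad\text{for all }g. \tag{10}$$

Suppose that (10) fails for some $g$. By Chebyshev's inequality, an independent ghost column contains at least $N\alpha/2$ points of the offending set with probability at least $1/2$. Replace both losses by members of an $s$-net on the two columns. The new difference has modulus at most $3s$ on the first column, and more than $3s$ at those ghost points.

There are at most $e^{2H(s)}$ such differences. Under random swaps between the columns, each has this property with probability at most $2^{-N\alpha/2}$. So (10) fails with probability at most $2e^{2H(s)}2^{-N\alpha/2}\le2e^{-2^k}$.

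Now let $h=\ell_g-\ell_{g'}$, and let $a,b$ be as in Variant B. By (10), outside a set of $P$-measure at most $2\alpha$, the function $h$ is within $10s$ of $\ell_{\pi_kg}-\ell_{\pi_kg'}$. There $a$ lies between $0$ and $h$, and $|h-a|\le20s$. Hence $h=a+b$ and $|a|,|b|\le|h|$ outside that set.

Everywhere, $|a|\le1$ and $|b|\le\min\{2,20s\}$. It follows that
$$|P(h-a-b)|\le C\alpha,\qquad Pa^2\le Ph^2+C\alpha,$$
$$|(P-Q)b|\le40\varepsilon s,\qquad Qb^2\le Ph^2+C\alpha+40\varepsilon s.$$

There are at most $e^{2\cdot2^k}$ functions $a$, and they are independent of the second column. By Bernstein's inequality, with probability at least $1-2e^{-2^k}$ they all satisfy
$$|(\hat P-P)a|\le\lambda Pa^2+C2^k/(\lambda N).$$
Together these bounds give, for all pairs and a universal $C_2$,
$$|\Delta_k(g,g')-Ph|\le2\lambda Ph^2+80\varepsilon s_k+W+C_2\kappa2^k/N. \tag{11}$$
Set $C_1=C_2+1$. When $g'=g^*$, the Bernstein condition bounds the first term by $\frac12\mathrm{Ex}(g)$.

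Fix $u\ge1$ and any $s\in(0,1]$. With probability at least $1-Ce^{-u}$, (11) holds for all $k$ with $2^k\ge u$. If $2^k\ge H(s)$, then $s_k\le s+1/N$. The hypothesis of Lemma 1 therefore holds as soon as
$$2^k\ge\max\{u,H(s)\}\quad\text{and}\quad\kappa2^k/N\ge80\varepsilon(s+1/N)+W.$$
Thus $\mathrm{Ex}(\tilde g)\le C\big(W+\varepsilon s+\kappa(H(s)+u)/N\big)$. Integrate the tail in $u$ and apply Lemma 6. The remaining term $C\kappa/N$ is absorbed, because the condition on $\gamma$ implies $N\gamma^2\ge1$. ∎

*Proof of Lemma 6.* We use Theorem 2.1 of van der Vaart and Wellner (2011). Suppose that a class is bounded by $1$ and has $L^2(\mu)$ norms below $x$. Let $K(s)$ bound its $L^2(\nu)$ entropy at radius $s$ for all $\nu$, and put $J=\int_0^x\sqrt{1+K(s)}\,ds$. Then the empirical measure of $N$ independent draws satisfies
$$\mathbb E\sup_\varphi|(\hat\mu-\mu)\varphi|\le C\frac J{\sqrt N}\Big(1+\frac J{x^2\sqrt N}\Big). \tag{12}$$

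*One line.* Let $\mathcal F$ be $\mathcal B$ or $\{b^2:b\in\mathcal B\}$. Its members are bounded by $4$, and they are Lipschitz functions of four losses and one scalar. On a line, its entropy at radius $Cs$ is therefore at most $C(H_1(s)+\log(e/s))$. At $s=\gamma$, this is at most $CN\gamma^2$.

For a law $\mu$ on a line, take an $L^2(\mu)$ net of $\mathcal F$ of radius $C\gamma$. Let $\bar\varphi$ be the net point of $\varphi$. For $0<\beta\le1$, Bernstein's inequality gives
$$\mathbb E\max_{\bar\varphi}\big\{|(\hat\mu-\mu)\bar\varphi|-\tfrac\beta2\mu\bar\varphi^2\big\}_+\le C\gamma^2/\beta.$$
After rescaling, (12) bounds the expected supremum over the differences $\varphi-\bar\varphi$ by $C\gamma^2$. Since $\mu\bar\varphi^2\le2\mu\varphi^2+C\gamma^2$, we obtain
$$\mathbb E\sup_{\varphi\in\mathcal F}\big\{|(\hat\mu-\mu)\varphi|-\beta\mu\varphi^2\big\}\le C\gamma^2/\beta. \tag{13}$$

*All coordinates.* Let $Q_d$ be obtained from $Q$ by replacing its first $d$ latent marginals with the empirical ones of $\hat Q$. Then $Q_0=Q$ and $Q_D=\hat Q$.

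The columns are independent, so we may apply (13) along coordinate $d$ and integrate over the other coordinates. Use $\beta=1/(4D)$ for the squares, noting that $b^4\le4b^2$, and use $\beta=\lambda/(eD)$ for $\mathcal B$. Simultaneously for all $b\in\mathcal B$,
$$Q_db^2\le(1+1/D)Q_{d-1}b^2+W_d',\qquad|(Q_d-Q_{d-1})b|\le\frac\lambda{eD}Q_{d-1}b^2+W_d.$$
Here $W_d,W'_d\ge0$, $\mathbb EW_d'\le CD\gamma^2$, and $\mathbb EW_d\le CD\gamma^2/\lambda$.

The first inequality gives $Q_db^2\le e(Qb^2+\sum_jW_j')$ for every $d$. Summing the second over $d$ gives $W\le\sum_d(W_d+\lambda W'_d)$. ∎

## D Details and Proofs of Theorem 3

Each lower bound uses laws $P_\omega$ indexed by a uniform vector $\omega\in\{\pm1\}^m$, and a reference law $P_0$. Let $\bar\omega$ be the posterior mean of $\omega$ given the sample. By (6),
$$\frac1m\sum_j\mathbb E\bar\omega_j^2\le\frac{2n}m\max_\omega\chi^2(P_\omega\|P_0). \tag{14}$$

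### D.1 Proof of part (i)

The worst-case Rademacher average of $\mathcal G$ on $m$ points equals $2r(m)$. One inequality is contraction, and the other follows by taking $y=-1$.

Let $m=2^{13}\lceil n\varepsilon_0^2\rceil$. Choose $x_1,\dots,x_m$ on which $\mathcal G$ has Rademacher average at least $r(m)$. There is a diffeomorphism $F$ of $\mathbb R^{D-1}$ such that the image of the first axis contains these points. To construct it, rotate so that distinct points have distinct first coordinates, and use an interpolating polynomial shear. Put $\hat f(s)=(F(s_1,\dots,s_{D-1}),s_D)$.

Under $P_\omega$, draw $J$ uniformly from $[m]$, set $X=x_J$, and let $Y\in\{\pm1\}$ have conditional mean $\varepsilon_0\omega_J$. Only two latent coordinates vary, so $Q$ is the product of the laws of $X$ and $Y$. Therefore
$$\varepsilon=\tfrac12\mathbb E\big|\mathbb E[Y\mid X]-\mathbb EY\big|\le\varepsilon_0,\qquad R(g)=\frac12-\frac{\varepsilon_0}{2m}\sum_j\omega_jg(x_j).$$

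Reveal $J$ to the learner, and let $P_0$ have fair labels. Then $\bar\omega$ is exchangeable and invariant under sign changes, and (14) gives $\mathbb E\bar\omega_1^2\le2^{-12}$. By (5),
$$\mathbb E\frac1m\sum_j\omega_j\hat g(x_j)\le\mathbb E\sup_g\frac1m\sum_j\bar\omega_jg(x_j)\le4r(m)\sqrt{\mathbb E|\bar\omega_1|}\le r(m)/2.$$
The Bayes excess risk is thus at least $\varepsilon_0r(m)/4$, and (4) completes the proof. ∎

In this family $\mathcal E\le\frac12(|\frac1n\sum_iY_i|+|\mathbb EY|)$, whose mean over the prior and the sample is $O(n^{-1/2})$. The lower bound is therefore due to the mechanism error.

### D.2 Proof of part (ii)

Put $p=D-1\ge3$. Constants in this section may depend on $D$.

**Upper bound.** Bounded Lipschitz functions on a bounded subset of $\mathbb R^j$ have sup-norm entropy $O(s^{-j})$. Thus $H(s)\le Cs^{-p}$ and $H_1(s)\le C/s$. Dudley's bound gives $r(m)\le Cm^{-1/p}$ and $r_1(m)\le Cm^{-1/2}$.

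Theorem 2 yields the bound $C(n^{-2/3}+\varepsilon_0(n\varepsilon_0)^{-1/(p+1)})$. This is the claimed rate when $\varepsilon_0\le n^{-1/(p+2)}$.

For larger $\varepsilon_0$, integrating Theorem 1 over $\delta$ yields $C(n^{-1/2}+\varepsilon_0(n\varepsilon_0^2)^{-1/p})$. The second term is then at least $n^{-2/(p+2)}\ge n^{-1/2}$, as required.

**A hard family.** Fix $w\in(0,1]$, and define $P_0$ by the following independent latent coordinates.

- $S_1$ has density $w/2$ on $[-3,-2]\cup[3,4]$, and mass $1-w$ at $0$.
- $S_2,\dots,S_p$ are uniform on $[0,1]$.
- $Y=S_D$ is a uniform sign.

On $K=[0,1]^p$, the input has density $w/2$ and the label is fair. Outside $K$, we have $|X_1|\ge3$ and $Y=\operatorname{sign}X_1$. Every $1$-Lipschitz map $K\to[-1,1]$ therefore extends to a member of $\mathcal G$ with zero loss outside $K$.

Divide $K$ into $m=\rho^{-p}$ cubes of side $\rho$, where $1/\rho$ is an integer. Fix a nonzero $1$-Lipschitz function $\psi$ supported in $[0,1]^p$, with integral zero. Let $\psi_j(x)=\psi((x-z_j)/\rho)$, where $z_j$ is the lower corner of cube $j$. For $\beta\in[\rho,1]$, put
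$$\phi_\omega=\beta\sum_j\omega_j\psi_j,\qquad dP_\omega=(1+y\phi_\omega(x))\,dP_0.$$
By (2), $\varepsilon\le Dw\beta$. Also $\chi^2(P_\omega\|P_0)\le w\beta^2$.

Compare a learner with the extension of $\rho\sum_j\omega_j\psi_j$. Since $2\beta\rho-\rho^2\ge\beta\rho$,
$$\mathrm{Ex}(\hat g)\ge\frac w8\Big(\beta\rho\int\psi^2-2\int_K\hat g\phi_\omega\Big).$$
Because $\hat g$ is Lipschitz and $\int\psi_j=0$, we have $|\int\hat g\psi_j|\le C\rho/m$. By (14),
$$\mathbb E\int_K\hat g\phi_\omega\le C\beta\rho\sqrt{nw\beta^2/m}.$$
Hence, for a small constant $c_0>0$,
$$nw\beta^2\le c_0m\quad\Longrightarrow\quad\mathbb E\,\mathrm{Ex}(\hat g)\ge cw\beta\rho. \tag{15}$$

**The approximation term.** If $n\varepsilon_0<1$, this term is at most $1/n$ and can be ignored. Otherwise choose
$$\rho\asymp\min\{(n\varepsilon_0)^{-1/(p+1)},(n\varepsilon_0^2)^{-1/p}\},\qquad\beta=\max\{\rho,\varepsilon_0/D\},\qquad w=\frac{\varepsilon_0}{D\beta},$$
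with a sufficiently small constant in $\rho$. Then $\varepsilon\le\varepsilon_0$, and
$$nw\beta^2/m\le n\varepsilon_0\max\{\rho,\varepsilon_0\}\rho^p\le c_0.$$
By (15), the excess risk is at least $c\varepsilon_0\rho$.

**The estimation term.** Take $w=1$ and $\beta=\rho$. Construct $\phi_\omega$ from $m=1/\rho$ one-dimensional bumps in $x_1$. Multiply the density of $S_1$ by $1+\phi_\omega(s_1+3)$ on $[-3,-2]$, and by $1-\phi_\omega(s_1-3)$ on $[3,4]$.

The latent law remains a product, so $\varepsilon=0$. On $K$, the observed law is again $(1+y\phi_\omega)\,dP_0$. Outside $K$, the label is still $\operatorname{sign}X_1$. Also $\chi^2(P_\omega\|P_0)\le\rho^2$, so the derivation of (15) applies unchanged. Taking $\rho$ to be a small multiple of $n^{-1/3}$ gives the lower bound $cn^{-2/3}$. ∎
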